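# A Short Proof of the Transfer Guarantee for Reinforcement Learning with Latent Low-rank Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Sam, Chen and Yu study transfer reinforcement learning (RL) between MDPs whose transition kernels have Tucker rank $(S,S,d)$. Their main theorem says that $\tilde O(d^4\mu^5\kappa^4(1+A/S)M^2H^4\alpha^2T)$ source samples suffice for target regret $\tilde O(\sqrt{(dMH)^3ST})$. We give a short, self-contained proof of both bounds under weaker assumptions, using a different polynomial-time algorithm. The proof needs no singular vector perturbation theory, self-normalized concentration or covering numbers. We also explain the change of algorithm: a normalization in the original statement makes all actions identical, and without it the original algorithm can have linear regret.

## 1 Introduction

In a tabular Markov decision process (MDP), regret must grow with the number $A$ of actions. Sam, Chen and Yu [1] remove this dependence by transfer. The learner estimates a $d$-dimensional representation of the actions in each of $M$ source MDPs, and then uses these representations in a target MDP. Their main result [1, Theorem 2] bounds the source samples and the target regret.

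Their proof has three parts. It imports the analysis of low rank value iteration [3], develops a row-wise perturbation bound for singular vectors, and adapts the analysis of LSVI-UCB [6] to one regression per state.

**Our Contributions:** We prove the same bounds by two direct arguments. In the source phase we show only that each true feature is close to *some* vector in the estimated span, which follows from Weyl's inequality. In the target phase, each state holds an optimistic value and lowers it only after eliminating every action that might attain it. Each transition is evaluated once, with the values current when it was observed. Hence one scalar martingale inequality replaces uniform concentration over value functions. Table 1 compares the two proofs.

| | Proof in [1] | This proof |
|---|---|---|
| Source values | Guarantee for LR-EVI, cited from [3] | Backward induction |
| Source features | Row-wise perturbation bound via Wedin's theorem | Weyl's inequality |
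| Target regret | Fourteen lemmas, using the self-normalized, covering and potential bounds of [6] | A scalar martingale and a determinant that halves |

*Table 1: Ingredients of the two proofs.*

Our algorithm is not that of [1]. Section 6.1 proves the statement as printed for their algorithm as well, and shows why that algorithm cannot be kept once the degenerate normalization is removed.

## 2 Related Work

**Transfer RL:** The source and target protocol is due to Agarwal et al. [2]. The Tucker rank formulation and the coefficient $\alpha$ are from [1]. We know of no other proof of [1, Theorem 2].

**Low Rank Value Iteration:** Shah et al. [4] estimate a low rank $Q$ function from anchor states and actions, and [3] shows that random anchors suffice. See also [5]. Our source phase is a variant of this method.

**Optimistic Model-free RL:** Running a bandit algorithm at each state on the current next-state values is the idea of V-learning [7]. Staged monotone updates appear in [9]. Our count of value updates plays the role of the $(1+1/H)$ recursion of [8], and our bound on squared errors is a pathwise form of the total variance argument in [10].

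**Optimal Design and Elimination:** The existence part of Lemma 1 is the argument of Kiefer and Wolfowitz [11]. Design-based elimination and its $\sqrt d$ amplification of misspecification are analyzed in [12]. Our estimator is the usual one for adversarial linear bandits [13]. Bounding the number of elimination rounds by a volume comes from the ellipsoid method, and is used for RL in [14].

## 3 Preliminaries

There are $M$ source MDPs $(r_{m,h},P_{m,h})$ and one target MDP $(r_h,P_h)$. They share a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, and a horizon $H$. Rewards are deterministic and lie in $[0,1]$.

The learner first queries generative models of the sources. It then plays $K$ episodes in the target, with Markov policies $\pi_k$ and arbitrary initial states $s_1^k$. We set $T=KH$. The regret is $\sum_k (V_1^*-V_1^{\pi_k})(s_1^k)$.

We write $PV(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}V(s')$ and view functions of $(s,a)$ as $S\times A$ matrices. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|x\|_\Sigma^2=x^\top\Sigma x$. The norm $\|\cdot\|_\infty$ is entrywise, and $\operatorname{dist}$ is distance in that norm.

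### 3.1 Low Tucker Rank MDPs

**Assumption 1.** For each $m,h$, the vectors $r_{m,h}(s,\cdot)$ and $P_{m,h}(s'|s,\cdot)$ span a $d$-dimensional subspace $\mathcal L_{m,h}\subseteq\mathbb R^A$. The corresponding target vectors span a subspace $\mathcal L_h$ of dimension $d'\le dM$.

**Assumption 2.** $\mathcal L_h\subseteq\sum_m\mathcal L_{m,h}$ for each $h$.

**Assumption 3.** Each $Q^*_{m,h}$ has rank $d$ and condition number at most $\kappa$, and $\|Q^*_{m,h}\|_\infty\ge C$ for a constant $C\in(0,1]$. It is also $\mu$-incoherent: in its singular value decomposition $F\Lambda G^\top$, the rows of $F$ and $G$ have squared norms at most $\mu d/S$ and $\mu d/A$.

These assumptions follow from those of [1, Theorem 2]. That theorem also assumes a normalization (Section 6.1), the bound $T\ge S/\alpha^2$, and regularity of $r+PV$ for all near-optimal $V$. We need none of these. As in [1], sample sizes are set using the problem parameters.

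Since $C\le\|Q^*_{m,h}\|_\infty\le\sigma_1(Q^*_{m,h})\,\mu d/\sqrt{SA}$ and $\mu,\kappa\ge1$,

$$\sigma_d(Q^*_{m,h})\ge\gamma\sqrt{SA},\qquad\text{where }\gamma:=\frac{C}{\kappa\mu d}\le\frac1d.\tag{1}$$

### 3.2 Designs

Fix features $g:\mathcal A\to\mathbb R^n$, a nonempty set $\mathcal B\subseteq\mathcal A$ and a ridge $\rho\ge0$. If $\rho=0$, assume that $g(\mathcal B)$ spans $\mathbb R^n$. For a distribution $p$ on $\mathcal B$, let $\Sigma_p=\rho I+\mathbb E_{a\sim p}\,g(a)g(a)^\top$. Call $p$ a *design* if $\Sigma_p$ is invertible and $\operatorname{tr}(\Sigma_p^{-1}\Sigma_q)\le n+1$ for every distribution $q$ on $\mathcal B$.

**Lemma 1.** *A design exists and can be found in polynomial time. Every design $p$ satisfies the following.*

*(a) $\|g(a)\|^2_{\Sigma_p^{-1}}\le2n$ for all $a\in\mathcal B$.*

*(b) If $|f(a)-g(a)^\top\theta|\le\xi$ on $\mathcal B$, then for every $x\in\mathbb R^n$,*

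$$\big|\mathbb E_{a\sim p}[x^\top\Sigma_p^{-1}g(a)f(a)]-x^\top\theta\big|\le\|x\|_{\Sigma_p^{-1}}\big(\xi+\sqrt\rho\,\|\theta\|\big).$$

*(c) If $q$ is a distribution on $\mathcal B$ and $\|z\|^2_{\Sigma_q}\le\frac1{16}\|z\|^2_{\Sigma_p}$ for some $z\ne0$, then $\det\Sigma_q\le\frac12\det\Sigma_p$.*

See Appendix A for the proof.

## 4 Transfer-ability

**Definition 1** ([1]). The transfer-ability coefficient $\alpha$ is the least number with the following property. For each $h$, there are orthonormal bases $G_h$ of $\mathcal L_h$ and $G_{m,h}$ of $\mathcal L_{m,h}$, and $d\times d'$ matrices $B_m$, with $G_h=\sum_mG_{m,h}B_m$ and $\|B_m\|_\infty\le\alpha$.

We use two consequences. A column of $G_h$ is a unit vector and a sum of $M$ vectors of norm at most $\alpha\sqrt d$, so

$$\alpha\ge1/(M\sqrt d).\tag{2}$$

Also $\|B_m\|\le\alpha\sqrt{dd'}\le\alpha d\sqrt M$, so every $f\in\mathcal L_h$ can be written as

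$$f=\textstyle\sum_mf_m,\qquad f_m\in\mathcal L_{m,h},\qquad\|f_m\|\le\alpha d\sqrt M\,\|f\|.\tag{3}$$

## 5 Algorithm

Let $D=dM+1$ and $\eta=\sqrt{D^3S/K}$. The desired regret is $\tilde O(\eta HT)$, because $\eta HT=\sqrt{D^3H^3ST}$. If $\eta H>1/72$, the learner takes no source samples and plays arbitrarily, and its regret is at most $T\le72\eta HT$. From now on, $\eta H\le1/72$.

For a failure probability $\delta$, the source phase uses

$$\varepsilon=\frac{\gamma}{\alpha H}\sqrt{\frac{dS}{MK}},\qquad\iota_0=\ln\frac{10SAMH}\delta,\qquad n_0=\lceil8\mu d\iota_0\rceil,\qquad N_0=\Big\lceil\frac{8H^2\iota_0}{\gamma^2\varepsilon^2}\Big\rceil.$$

**Algorithm 1: Source Phase.** For each source $m$, set $\hat V_{H+1}=0$ and do the following for $h=H,\dots,1$. Let $Q=r_{m,h}+P_{m,h}\hat V_{h+1}$. One query gives an unbiased sample $r_{m,h}(s,a)+\hat V_{h+1}(s')\in[0,H]$ of $Q(s,a)$.

1. Draw $n_0$ states independently and uniformly. Let $X$ be the $n_0\times A$ matrix of the corresponding rows of $Q$. Form an estimate $\hat X$ by averaging $N_0$ samples for each pair $(s,a)$ that occurs.
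2. Let $\hat{\mathcal L}_{m,h}$ be the span of the top $d$ right singular vectors of $\hat X$, and let $g(a)\in\mathbb R^d$ list their entries at $a$. Compute a design $p$ on $\mathcal A$ with ridge $0$.
3. For each $s$, draw $N_0$ actions $a_i\sim p$ and samples $y_i$ of $Q(s,a_i)$. Set $\hat Q(s,a)=\frac1{N_0}\sum_ig(a)^\top\Sigma_p^{-1}g(a_i)y_i$. Let $\hat V_h(s)$ be $\max_a\hat Q(s,a)$, clipped to $[0,H-h+1]$.

Return $\hat{\mathcal L}_h=\mathbb R\mathbf 1+\sum_m\hat{\mathcal L}_{m,h}$ for each $h$.

At step $h$, the target phase uses features $g:\mathcal A\to\mathbb R^n$, $n\le D$, whose coordinates form a basis of $\hat{\mathcal L}_h$. We normalize them by taking a design $p_0$ on $\mathcal A$ with ridge $0$ and replacing $g$ by $\Sigma_{p_0}^{-1/2}g$. Then $\mathbb E_{p_0}gg^\top=I$, so for all $a$ and $\theta$,

$$\|g(a)\|^2\le2n,\qquad\|\theta\|\le\max_{a'}|g(a')^\top\theta|.\tag{4}$$

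The target parameters are

$$\iota=\ln\frac{10DT}\delta,\qquad\rho=\frac1{4K},\qquad N=1+D\log_2(12K),\qquad b=\frac{4D^2\iota}\eta,\qquad c=72HNb.$$

**Algorithm 2: Target Phase.** Initialize $V_h\equiv H-h+1$ for $h\le H+1$. Each *node* $(h,s)$ with $h\le H$ runs its own copy of the following loop, and waits in line 3 between visits.

1. Start a *stage*: set $\mathcal B=\mathcal A$.
2. Start a *round*: compute a design $p$ on $\mathcal B$ with ridge $\rho$, and set $L=0$, $\hat\theta=0$, $R=b$.
3. At the next visit, say the $t$-th visit to this node overall, play $a_t\sim p$ and observe $s'$. Set $\ell_t=V_h(s)-r_h(s,a_t)-V_{h+1}(s')$ and update
$$L\leftarrow L+\ell_t,\qquad\hat\theta\leftarrow\hat\theta+\Sigma_p^{-1}g(a_t)\ell_t,\qquad R\leftarrow R+\eta\ell_t^2+4\eta H+c/t.$$
Repeat this line until $L\ge8R$.
4. Delete from $\mathcal B$ every $a$ with $|g(a)^\top\hat\theta|>R$. If $\mathcal B\ne\emptyset$, go to line 2.
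5. Set $V_h(s)\leftarrow\max\{0,V_h(s)-c/t\}$ and go to line 1.

Here $L$ is the accumulated shortfall against the current value, and $R$ is a confidence radius.

## 6 Theoretical Results

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\delta\in(0,1)$. For every $T=KH$, the algorithm of Section 5 uses*

$$\tilde O\big(d^4\mu^5\kappa^4(1+A/S)M^2H^4\alpha^2T\big)$$

*source samples. With probability at least $1-\delta$, its regret is $O\big(\iota^3\sqrt{(dMH)^3ST}\big)$.*

The regret bound does not depend on $A$, even logarithmically. The theorem follows from one guarantee for each phase, proved in Appendices B and C.

**Proposition 2.** *Suppose $\varepsilon\le\gamma/(16H^2\sqrt d)$. With probability at least $1-\delta/2$, for all $m,h$,*

$$\operatorname{dist}(f,\hat{\mathcal L}_{m,h})\le\varepsilon\|f\|/\sqrt A\qquad\text{for all }f\in\mathcal L_{m,h}.\tag{5}$$

**Proposition 3.** *Let $\xi=\eta H/\sqrt D=DH\sqrt{S/K}$. Suppose that for every $h$ and every $V:\mathcal S\to[0,H-1]$, each row $f$ of $r_h+P_hV$ has $\operatorname{dist}(f,\hat{\mathcal L}_h)\le\xi$. Then, with probability at least $1-\delta/2$, Algorithm 2 has regret $O(\iota^3\eta HT)$.*

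*Proof of Theorem 1.* The number of source samples is at most

$$MH(n_0A+S)N_0=\tilde O\big(\mu\gamma^{-4}(1+A/S)M^2H^4\alpha^2T\big),$$

which is the stated bound by the definition of $\gamma$. By (2), $\varepsilon\le(\gamma d/H)\sqrt{MS/K}\le\gamma\eta/(H\sqrt d)$. Since $\eta H\le1/72$, Proposition 2 applies.

A row $f$ as in Proposition 3 lies in $\mathcal L_h$ and has $\|f\|\le H\sqrt A$. By (3), (5) and $\gamma\le1/d$,

$$\operatorname{dist}(f,\hat{\mathcal L}_h)\le M\varepsilon\cdot\alpha d\sqrt M\,H=\gamma d^{3/2}M\sqrt{S/K}\le\xi.$$

Proposition 3 and a union bound finish the proof. ∎

### 6.1 Discussion of the Original Statement

**The statement as printed.** Assumption 1 of [1] includes a norm condition. It is equivalent to requiring every row of $r$ and of $PV$, for $V:\mathcal S\to[0,1]$, to have norm at most $\sqrt{A/(d\mu)}$. For $V\equiv1$, each row of $PV$ is $\mathbf 1$, which has norm $\sqrt A$. Thus $d\mu\le1$, so $d=1$ and $\mathcal L_{m,h}=\mathbb R\mathbf 1$. By Assumption 2, $\mathcal L_h=\mathbb R\mathbf 1$.

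All target actions are therefore identical, and every algorithm has zero regret. This proves the printed theorem for the algorithm of [1], but it is clearly not the intended case. Theorem 1 assumes no norm condition, so it covers any rescaling of this one.

**The original algorithm.** Without the norm condition, the algorithm of [1] can fail. It concatenates orthonormal source features into a vector $\phi(a)$ and maximizes a clipped index $w^\top\phi(a)+\beta\|\phi(a)\|_{\Lambda^{-1}}$. The ridge is $1$, and $\beta>0$ does not depend on $\alpha$.

Take $H=1$, $A=3$ and $S=d=M=2$. Each MDP has reward rows $x$ and $\mathbf 1-x$, with $P(1|s,a)=r(s,a)$. The sources have $x=(0,1,\frac12)$ and $x=(0,1,\frac12+\tau)$. The target has $x=(0,0,1)$ and always starts in state 1. Assumptions 1–3 hold for small $\tau>0$, with $\mu$ and $\kappa$ bounded.

Give the algorithm the exact source features. At $\tau=0$, $\phi(3)$ is the midpoint of the linearly independent vectors $\phi(1)$ and $\phi(2)$. So the unclipped index of action 3 is strictly below the larger of the other two. For fixed $K$ there are finitely many histories, so by continuity this remains true for small $\tau>0$. If ties go to the lowest-numbered action, action 3 is never played and the regret is $K$.

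**The original proof.** Renormalizing the features would address this example, but a gap would remain. The covering lemma for LSVI-UCB-(S, S, d) in [1] bounds the covering number of the value class independently of $S$. That class has a free weight vector for each state. With one constant feature and no bonus it already contains $[0,1]^S$, so its log covering number grows linearly in $S$. Our proof has no such step.

## 7 Conclusion

The sample and regret bounds of the main theorem of [1] follow from Weyl's inequality, basic properties of designs and standard concentration inequalities. We have treated only that theorem, not the lower bounds or the other Tucker rank settings of [1]. We do not know whether LSVI-UCB-(S, S, d) with renormalized features attains the same regret.

## References

[1] T. Sam, Y. Chen, C. L. Yu. The limits of transfer reinforcement learning with latent low-rank structure. NeurIPS 2024. arXiv:2410.21601.

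[2] A. Agarwal, Y. Song, W. Sun, K. Wang, M. Wang, X. Zhang. Provable benefits of representational transfer in reinforcement learning. COLT 2023.

[3] T. Sam, Y. Chen, C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. arXiv:2206.03569.

[4] D. Shah, D. Song, Z. Xu, Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. NeurIPS 2020.

[5] S. Stojanovic, Y. Jedra, A. Proutiere. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434.

[6] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

[7] C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

[8] C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan. Is Q-learning provably efficient? NeurIPS 2018.

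[9] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS 2020.

[10] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML 2017.

[11] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics 12, 1960.

[12] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.

[13] V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NIPS 2007.

[14] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML 2017.

[15] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 2012.

## Appendix A: Proof of Lemma 1

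Let $p$ maximize $\ln\det\Sigma_p$. The derivative in the direction $q-p$ is $\operatorname{tr}(\Sigma_p^{-1}\Sigma_q)-n$. It is nonpositive, so $p$ is a design.

(a) Take $q$ to be the point mass at $a$.

(b) The difference equals $\mathbb E_p[x^\top\Sigma_p^{-1}g\,(f-g^\top\theta)]-\rho\,x^\top\Sigma_p^{-1}\theta$. Apply Cauchy–Schwarz to each term, using $\mathbb E_pgg^\top\preceq\Sigma_p$ and $\rho I\preceq\Sigma_p$.

(c) The eigenvalues of $\Sigma_p^{-1/2}\Sigma_q\Sigma_p^{-1/2}$ are nonnegative and sum to at most $n+1$. The smallest is at most $1/16$. Since $\lambda\le e^{\lambda-1}$, the other $n-1$ have product at most $e^2<8$.

To compute a design, start from the uniform distribution, whose $\ln\det$ is within $n\ln A$ of the maximum. While some point mass $q$ has $u:=\operatorname{tr}(\Sigma_p^{-1}\Sigma_q)-n>1$, mix it into $p$ with weight $1/(2(n+2)^2u)$. This is a Frank–Wolfe step. The eigenvalues of $\Sigma_p^{-1}\Sigma_q-I$ are at least $-1$ and sum to $u$, so their squares sum to at most $(n+2)^2u^2$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, each step raises $\ln\det$ by at least $1/(4(n+2)^2)$. ∎

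## Appendix B: Proof of Proposition 2

We use the matrix Chernoff bound [15]: if a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $u$, has mean $\nu I$, then its least eigenvalue is at least $\nu/2$ with probability at least $1-de^{-\nu/(8u)}$.

Fix $m,h$. Let $X^*$ consist of the sampled rows of $Q^*_{m,h}=F\Lambda G^\top$. Apply the bound to the outer products of the sampled rows of $F$, with $u=\mu d/S$ and $\nu=n_0/S$, and use (1). Apply Hoeffding's inequality, conditionally on the past, to the averages in lines 1 and 3. The terms in line 3 are at most $2dH\le2H/\gamma$ in absolute value, by Lemma 1(a). Except with probability $(d+4SA)e^{-\iota_0}\le\delta/(2MH)$,

$$\sigma_d(X^*)\ge\gamma\sqrt{n_0A/2},\qquad\|\hat X-X\|_\infty\le\gamma\varepsilon/4,\qquad\|\hat Q-\mathbb E\hat Q\|_\infty\le\varepsilon H,$$

where $\mathbb E$ averages over line 3 only. Assume these bounds for all $m,h$.

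For each source, we prove by backward induction both (5) and

$$\|\hat V_h-V^*_{m,h}\|_\infty\le(H+1-h)\,\gamma/(4H).$$

The latter is trivial at $H+1$. Assume it at $h+1$, so that $\|X-X^*\|_\infty\le\gamma/4$. Let $U$ hold the top $d$ left singular vectors of $\hat X$. By Weyl's inequality,

$$\sigma_d(U^\top X)\ge\sigma_d(\hat X)-\|\hat X-X\|\ge\sigma_d(X^*)-\|X-X^*\|-2\|\hat X-X\|\ge\tfrac\gamma4\sqrt{n_0A}.$$

The last step uses $\|\cdot\|\le\sqrt{n_0A}\,\|\cdot\|_\infty$ and $\frac1{\sqrt2}-\frac14-\frac\varepsilon2\ge\frac14$.

The $d$ rows of $U^\top X$ lie in $\mathcal L_{m,h}$, so they form a basis of it. Hence each $f\in\mathcal L_{m,h}$ equals $X^\top Uz$ for some $z$ with $\|z\|\le4\|f\|/(\gamma\sqrt{n_0A})$. The vector $\hat X^\top Uz$ lies in $\hat{\mathcal L}_{m,h}$, and

$$\|\hat X^\top Uz-f\|_\infty\le\tfrac{\gamma\varepsilon}4\sqrt{n_0}\,\|z\|\le\varepsilon\|f\|/\sqrt A.$$

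This proves (5).

In particular, each row of $Q$ is within $\varepsilon H$ of $\hat{\mathcal L}_{m,h}$. By Lemma 1(a) and (b), $\|\mathbb E\hat Q-Q\|_\infty\le(1+\sqrt{2d})\varepsilon H$. Thus

$$\|\hat Q-Q\|_\infty\le4\sqrt d\,\varepsilon H\le\gamma/(4H).$$

Also $\|Q-Q^*_{m,h}\|_\infty\le\|\hat V_{h+1}-V^*_{m,h+1}\|_\infty$. Maximizing and clipping do not increase the error, so the induction is complete. ∎

## Appendix C: Proof of Proposition 3

At a node $(h,s)$, fix an optimal action $a^*$ and define the current Bellman residual

$$f(a)=V_h(s)-(r_h+P_hV_{h+1})(s,a).$$

Let $f_t$ be its value at visit $t$. Then $|\ell_t|\le H$, and $\ell_t$ has mean $f_t(a_t)$ given the past and $a_t$. Since $\mathbf 1\in\hat{\mathcal L}_h$, there is a vector $\theta_t$, determined by the past, with $|f_t(a)-g(a)^\top\theta_t|\le\xi$ for all $a$. By (4), $\|\theta_t\|\le H+\xi\le2H$, so $\sqrt\rho\,\|\theta_t\|\le\xi$.

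### C.1 Concentration

Let $Z_t$ be adapted with $|Z_t|\le\frac12$, and let $\bar Z_t$ be its mean given the past. Since $e^{z-z^2}\le1+z\le e^z$ for $|z|\le\frac12$, the process $\exp\sum_t(Z_t-Z_t^2-\bar Z_t)$ is a supermartingale. Apply Ville's maximal inequality to it, for $Z$ and for $-Z$. With probability at least $1-2e^{-\iota}$, all partial sums satisfy

$$\big|\textstyle\sum_t(Z_t-\bar Z_t)\big|\le\iota+\sum_tZ_t^2.$$

In a given round, let $x$ be one of the vectors $\sqrt{D\rho}\,e_i$ for $i\le n$, or $g(a^*)$ if $a^*\in\mathcal B$. Each has $\|x\|^2_{\Sigma_p^{-1}}\le2D$, so $|x^\top\Sigma_p^{-1}g(a_t)|\le2D$. Take $Z_t=\frac\eta{4D^2}\,x^\top\Sigma_p^{-1}g(a_t)\ell_t$ during the round and $Z_t=0$ at all other steps. By Lemma 1(b) and $2\sqrt{2D}\,\xi\le3\eta H$,

$$\big|x^\top\hat\theta-\textstyle\sum_tx^\top\theta_t\big|\le b+\sum_t(\eta\ell_t^2+3\eta H),$$

where the sums run over the visits in the round so far.

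For $x=\sqrt{D\rho}\,e_i$ we have $|x^\top\theta_t|\le\sqrt D\,\xi=\eta H$, so $\sqrt{D\rho}\,|\hat\theta_i|\le R$. For $x=g(a^*)$ we have $|x^\top\theta_t-f_t(a^*)|\le\eta H$. Therefore

$$\rho\|\hat\theta\|^2\le R^2,\qquad\text{and}\qquad\big|g(a^*)^\top\hat\theta-\textstyle\sum_tf_t(a^*)\big|\le R-\sum_tc/t\quad\text{if }a^*\in\mathcal B.\tag{6}$$

Take a union bound over the $T$ steps at which a round can receive its first visit, and over the at most $D+1$ vectors $x$. Then (6) holds in all rounds except with probability $2T(D+1)e^{-\iota}$.

Let $r_i^k$ be the reward at step $i$ of episode $k$. The designs held at the start of episode $k$ form the policy $\pi_k$. By the Azuma–Hoeffding inequality, except with probability $He^{-2\iota}$,

$$\textstyle\sum_k\big(\sum_{i\ge h}r_i^k-V_h^{\pi_k}(s_h^k)\big)\le H\sqrt{K\iota}\qquad\text{for all }h.\tag{7}$$

The two failure probabilities sum to at most $\delta/2$. The rest of the proof is deterministic given (6) and (7).

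### C.2 Optimism

We claim that $f(a^*)\ge0$ at every node and at all times. This holds initially. Within a stage, $f(a^*)$ can only increase, since $V_h(s)$ is fixed and $V_{h+1}$ only decreases. So it suffices to check line 5.

Before line 5 is reached, $a^*$ is deleted in some round of the stage. By (6) and the claim at earlier times, that round has $\sum_tf_t(a^*)>\sum_tc/t$. Hence $f_t(a^*)>c/t$ at some visit in the stage. This inequality persists until the stage ends, because its left side does not decrease and its right side decreases. Lowering $V_h(s)$ by $c/t$ therefore keeps $f(a^*)\ge0$. The clipping in line 5 has no effect, since $V_h(s)\ge f(a^*)>c/t$.

The claim says that $V_h(s)\ge(r_h+P_hV_{h+1})(s,a^*)$. Backward induction on $h$ gives $V_h\ge V_h^*$ at all times.

### C.3 Each Stage Has at Most $N$ Rounds

Let $p$ and $q$ be the designs of consecutive rounds in a stage, and take $L,R,\hat\theta$ at the end of the first. Choose $u$ with $g(a)^\top u=1$ for all $a$. Then $u^\top\Sigma_p\hat\theta=L\ge8R$, and $\|u\|^2_{\Sigma_p}\le1+\rho\le2$ by (4). Cauchy–Schwarz gives $\|\hat\theta\|^2_{\Sigma_p}\ge32R^2$.

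On the other hand, (6) and line 4 give

$$\|\hat\theta\|^2_{\Sigma_q}=\rho\|\hat\theta\|^2+\mathbb E_{a\sim q}(g(a)^\top\hat\theta)^2\le2R^2.$$

By Lemma 1(c), $\det\Sigma_q\le\frac12\det\Sigma_p$. Every such determinant lies in $[\rho^n,3^n]$, since $\operatorname{tr}\Sigma_p\le3n$ by (4). So a stage has at most $1+n\log_2(3/\rho)\le N$ rounds.

### C.4 Summing Up

Let $W=9\sum R$, where the sum runs over all rounds at all nodes, finished or not, and $R$ takes its final value. We show that $W$ bounds the regret, the number of stages and the sum of squared errors. These bounds in turn control $W$.

Every round has $L\le8R+H\le9R$, by the stopping rule and $b\ge H$. Also $W\ge b+4\eta HT\ge H\sqrt{K\iota}$, by the AM–GM inequality.

**Regret.** Let $v_h^k$ be the value of $V_h(s_h^k)$ at the start of episode $k$. The error recorded at step $h$ of that episode is $\ell_h^k=v_h^k-r_h^k-v_{h+1}^k$. Telescoping and grouping by rounds,

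$$\textstyle\sum_k\big(v_h^k-\sum_{i\ge h}r_i^k\big)=\sum_k\sum_{i\ge h}\ell_i^k\le W.$$

Adding (7) gives

$$\textstyle\sum_k\big(v_h^k-V_h^{\pi_k}(s_h^k)\big)\le2W\qquad\text{for all }h.\tag{8}$$

By optimism and the case $h=1$, the regret is at most $2W$.

**Number of stages.** Let $J$ be the total number of completed stages. An update after visit $t$ has size $c/t$ and follows exactly $t$ visits to its node. The final values satisfy $V_h^{\rm fin}\ge V_h^*\ge V_h^{\pi_k}$. So by (8),

$$cJ=\textstyle\sum_{k,h}\big(v_h^k-V_h^{\rm fin}(s_h^k)\big)\le2HW.\tag{9}$$

**Squared errors.** We have

$$(\ell_h^k)^2=2v_h^k\ell_h^k+(r_h^k+v_{h+1}^k)^2-(v_h^k)^2\le2v_h^k\ell_h^k+(v_{h+1}^k)^2-(v_h^k)^2+2H.$$

The squares on the right telescope over $h$ to a nonpositive number. The factor $v_h^k\in[0,H]$ is constant within a round, so $\sum_{k,h}v_h^k\ell_h^k\le HW$. Hence

$$\textstyle\sum_{k,h}(\ell_h^k)^2\le2HW+2HT.\tag{10}$$

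**Bounding $W$.** There are at most $N(SH+J)$ rounds. Summing the definition of $R$, and then using (9), (10), $c=72HNb$ and $\eta H\le1/72$,

$$\begin{aligned}
\frac W9&\le bN(SH+J)+\eta\sum_{k,h}(\ell_h^k)^2+4\eta HT+cSH(1+\ln K)\\
&\le\frac W{36}+\frac W{36}+6\eta HT+cSH(2+\ln K).
\end{aligned}$$

Since $D^3S=\eta^2K$, we have $cSH=288(N/D)\,\iota\,\eta HT=O(\iota^2\eta HT)$. Thus $W=O(\iota^3\eta HT)$, and the regret is at most $2W$. ∎
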